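# THE VALUE OF ABDUCTION: *A Sharp Fifth-Order Limit for Representation Transplants*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal Robust Optimization (CRO) trains a classifier against *representation transplants*, linear maps that change the abduction component of a representation and preserve the rest. We determine how much it can gain over a classifier that discards that component. We assume no target observations, a constant coordinate, and an input space that permits arbitrary movement along the transplant basis. For fixed sources and transplant singular values in $[1/C,C]$, no classifier has worst-case cross-entropy more than $O(C^{-5})$ below the pooled loss attainable from the preserved component. The exponent is sharp. When transplants between sources are orthogonal, we obtain the exact leading constant of the largest possible gain, for every latent cardinality. With at least three latent states, fixed finite source distributions come arbitrarily close to this constant. The proof uses a random invertible transplant that sends every point of a ball to the same Cauchy distribution.

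## 1 INTRODUCTION

A feature whose meaning changes across populations can be discarded, or it can be retained under a model of how it changes. The second option is attractive when the feature is highly predictive. Its benefit depends on how much information survives the changes that the model permits.

Anonymous (2026) proposes such a model for prediction under unobserved confounding. Each population has its own *abduction* map, which infers a latent state from the input. A shared *deduction* map predicts the response from the input and that state. Linear transplants relate the populations, and CRO minimizes the worst-case loss over valid transplants whose singular values lie in $[1/C,C]$. Theorem 4.1 of that paper shows that CRO approaches the value of this game, but does not evaluate it. Its Proposition B.2 shows that averaging over a finite group of transplants cannot increase worst-case loss. The bounded transplants do not form a group, so this leaves open how much a classifier can gain by retaining the abduction component.

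**Motivating Example.** Suppose a questionnaire representation contains a framing score $a$. Respondents usually decline when the framing is neutral and agree when it is extreme. A new population records the score as $Ma+t$, for unknown $M$ and $t$. A reflection does not hide whether the score is extreme. Large shifts and contractions hide more, but each is invertible, and the bound $C$ limits both. We ask how much predictive value the score retains against all these changes at once.

Let the latent variable have $r+1$ states, and let the source representations have radius at most $R$ along the transplant basis. Assume no target observations, a constant coordinate, an unrestricted input space, and orthogonal transplants between sources. We prove that the largest possible gain is

$$
(1+o(1))\,\frac{\Lambda\alpha_r}{8r^2}\,\frac{R^4}{C^5}\quad(C\to\infty),
\qquad
\alpha_r=\Big(\int_0^{\pi/2}\sin^{r-1}\vartheta\,d\vartheta\Big)^{-1}. \tag{1}
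$$

Here $\Lambda\in[4.6,4.8]$ is the blow-up point of an explicit differential equation. We also give a finite-$C$ bound that allows general source transplants and bounded input spaces.

When the sources determine the transplant basis, these results reduce the game, up to a fifth-order error, to ordinary prediction from the preserved component. The matching example shows that this error cannot be removed, so the finite-group proposition has no exact extension to the full game.

**Notation.** Logarithms are natural. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, $\|\cdot\|$ for operator norm, and $\langle b\rangle=(1+|b|^2)^{1/2}$. The relation $\lesssim$ hides a constant whose dependence is stated where it is used.

## 2 TRANSPLANTS AND INVARIANT PREDICTION

We use the population model of Anonymous (2026) with no target observations. The sources $P^1,\dots,P^K$ have binary responses and finite supports $\mathcal X_s$ in an input space $\mathcal X\subset\mathbb R^d$. The last coordinate is the designated constant coordinate and equals one. The latent cardinality is $m=r+1\ge2$.

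A tuple $\theta=(A_1,\dots,A_K,A_\star,D,B)$ has $A_s,B\in\mathbb R^{d\times r}$ and $D\in\mathbb R^{d\times m}$. The last row of $B$ is zero, $D^\top B=0$, and each $A_s^\top B$ is invertible. Its transplants are

$$T_{s\to t}=I_d+B(A_t^\top B)^{-1}(A_s-A_t)^\top .$$

The tuple is *valid* if, for all sources $s,t$ and all $x\in\mathcal X_s$,

$$
P^s(y_1\mid x)=\operatorname{softmax}(A_s^\top x,0)^\top\operatorname{sigmoid}(D^\top x),\qquad
T_{s\to t}\mathcal X_s=\mathcal X_t,\qquad T_{s\to\star}\mathcal X_s\subseteq\mathcal X .
$$

Let $\Theta_C$ contain the valid tuples whose transplants all have singular values in $[1/C,C]$. For cross-entropy $\ell$, put

$$
\mathrm{Risk}(h;\theta)=\frac1K\sum_{s=1}^K\mathbb E_{P^s}\,\ell(h(T_{s\to\star}X),Y),
\qquad
V_C=\inf_h\sup_{\theta\in\Theta_C}\mathrm{Risk}(h;\theta).
$$

The infimum is over all measurable classifiers. Lower bounds on $V_C$ therefore hold for every classifier class.

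Fix a valid *reference tuple*. Choose orthonormal coordinates $x=(a,z,1)$ in which $a\in\mathbb R^r$ runs along $\operatorname{range}(B)$. We call $a$ the abduction component and $z$ the preserved component. The latter carries the same information as the deduction component $X_D$ of the source paper.

**Assumption 2.1** (Source and input geometry)**.** *There are $R\ge1$, $\kappa\ge1$ and $\rho\in[R,\infty]$ such that:*

1. *$|a|\le R$ on $\mathcal X_1$;*
2. *the reference transplants between sources have norm at most $\kappa$;*
3. *$(b,z,1)\in\mathcal X$ whenever $|b|\le\rho$ and $z$ occurs in $\mathcal X_1$.*

The first two conditions only name constants. The third is substantive and excludes, for example, a finite library of possible inputs. The case $\kappa=1$ includes every single-source problem.

Let $\bar P$ be the average, over sources, of the laws of $(T_{s\to1}X,Y)$ under the reference tuple. Entropies below refer to $\bar P$, and $Z$ denotes the preserved component.

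**Lemma 2.2** (Available transplants)**.** *Let $T$ be invertible, with $\operatorname{range}(T-I_d)\subseteq\operatorname{range}(B)$ and $T\mathcal X_1\subseteq\mathcal X$. Changing only $A_\star$ gives a valid tuple with $T_{1\to\star}=T$ and risk $\mathbb E_{\bar P}\,\ell(h(TX),Y)$. If $\|T\|,\|T^{-1}\|\le C/\kappa$, this tuple belongs to $\Theta_C$.*

**The invariant classifier.** Define $h_0(x)=\bar P(y_1\mid z)$. It is obtained by discarding $a$ and pooling the sources; the conditionals $P^s(y\mid z)$ need not agree. Its risk equals $H(Y\mid Z)$ for every tuple whose basis has the reference range.

We say that the *sources determine the basis* if all valid tuples have that range. One sufficient condition is that $\mathcal X_1$ spans $\mathbb R^d$, its response probabilities are distinct, and the ranges of the matrices $T_{1\to s}-I_d$, $s\le K$, together span $r$ dimensions. Section A.1 proves this and Lemma 2.2.

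## 3 EXACT ERASURE

An invertible transplant loses no information when it is known. A suitable random transplant loses all information about $a$.

Index the constant coordinate of $\mathbb R^{r+1}$ by $0$. Draw a uniformly random orthogonal matrix of order $r+1$. Let $O$ contain its first $r$ rows, let $\nu^\top$ be its last row, and condition on $\nu_0>0$. For $c>0$, define a map that fixes $z$ and acts on the other coordinates by

$$
T^{-1}\binom b\tau=\begin{pmatrix}c\,O\binom b\tau\\ \tau\end{pmatrix}. \tag{2}
$$

**Theorem 3.1** (Exact erasure)**.** *The map (2) is invertible. For every $|a|<c$, the vector $b$ defined by $(b,1)=T(a,1)$ has the standard Cauchy density*

$$f(b)=\frac{2}{|S^r|}\langle b\rangle^{-(r+1)},$$

*where $|S^r|$ is the area of the unit sphere in $\mathbb R^{r+1}$. Under Assumption 2.1 with $\rho=\infty$ and $c>R$, every draw is a valid transplant, and the transplanted abduction component is independent of $(X,Y)\sim\bar P$.*

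The point $T(a,1)$ is the intersection of a fixed hyperplane with a random ray tangent to a sphere of radius $|a|/c$. The flux of these rays outside the sphere does not depend on its radius. Section A.2 gives the proof.

This distribution of transplants uses the data only through the basis and the radius. Its inverse maps are uniformly bounded, while $\|T\|$ exceeds a large level $C$ with probability of order $1/C$. Only that tail must be removed to obtain an admissible adversary.

## 4 THE MINIMAX GAP

**Theorem 4.1** (Limit on the gain from abduction)**.** *Under Assumption 2.1, put $L=\min(C/\kappa,\rho)$. If $C\ge3\kappa R$ and $L\ge6\sqrt r$, then*

$$
V_C\ \ge\ H(Y\mid Z)-c_0\,\frac{\kappa^4R^4}{r^{3/2}\,C^4L}, \tag{3}
$$

*where $c_0$ is an absolute constant. If the sources determine the basis, the worst-case risk of $h_0$ exceeds $V_C$ by at most the subtracted term.*

The error is $O(C^{-5})$ when $\rho=\infty$, and $O(C^{-4})$ for fixed finite $\rho$. It does not depend on the ambient dimension, the support size or the number of sources. The proof uses one distribution over targets that leaves the sources unchanged, so it also applies to randomized learners with unlimited source data.

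The exponent has a direct explanation. Take $c$ close to $C/\kappa$ in (2) and remove the tail smoothly. The density of $b$ then depends on $a$ only at order $C^{-2}$, and only on a region of probability $O(1/L)$. Information is quadratic in the first quantity and linear in the second. Section A.3 makes this precise.

To state the sharp constant, define

$$
\Phi(s)=\sum_{n\ge1}\phi_ns^n,\qquad \phi_1=1,\qquad n(n-1)\phi_n=\sum_{i=1}^{n-1}\phi_i\phi_{n-i}. \tag{4}
$$

This series solves $s^2\Phi''=\Phi^2$. Let $\Lambda$ be its radius of convergence. Section A.4 shows that $4.6\le\Lambda\le4.8$.

**Theorem 4.2** (Sharp constant)**.** *Fix $r\ge1$ and $R\ge1$. Let $\Gamma(C,\rho)$ be the supremum of $H(Y\mid Z)-V_C$ over all problems and reference tuples satisfying Assumption 2.1 with $\kappa=1$. As $L=\min(C,\rho)\to\infty$,*

$$
\boxed{\ \Gamma(C,\rho)=(1+o(1))\,\frac{\Lambda\alpha_r}{8r^2}\,\frac{R^4}{C^4L}\ } \tag{5}
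$$

*The same holds when the supremum is restricted to problems whose sources determine the basis.*

*For $r\ge2$ and each $\eta>0$, there is a single source distribution on $2r+1$ points, independent of $C$ and $\rho$, with the following property. On the input space $\{(b,1):|b|\le\rho\}$, its gap is at least $1-\eta$ times the leading term in (5) for all sufficiently large $L$.*

For two latent states the coefficient $\Lambda\alpha_r/(8r^2)$ is $\Lambda/(4\pi)$. For three it is $\Lambda/32$.

The upper bound optimizes the truncation of (2), as described in Section A.4. The lower bound places one response near-deterministically at the origin and the other at the points $\pm Re_i$. A convex logit is larger on average at the outer points under every affine map. Section B chooses this logit using (4), and its gain matches the upper bound.

## 5 CONCLUSION

Without target observations, and with an input space unrestricted along the basis, retaining the abduction component is worth at most order $C^{-5}$. This order is attained. When the sources determine the basis, their main role is to identify what to discard, after which pooled prediction is nearly minimax. If the source transplants leave a basis direction unspecified and all vectors are possible inputs, the adversary can hide still more (Section C).

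The results concern the population game at large $C$. They give no numerical guarantee at the value $C=5$ with which the source paper initializes its implementation, and they do not cover target support constraints. For two latent states our matching example depends on $C$; we do not determine the best rate for a fixed problem in that case.

## A PROOFS OF THE MAIN RESULTS

### A.1 Available transplants

Since $A_t^\top B$ is invertible, $T_{s\to t}$ is the unique matrix $T$ satisfying

$$\operatorname{range}(T-I_d)\subseteq\operatorname{range}(B),\qquad A_t^\top T=A_s^\top. \tag{6}$$

Uniqueness gives $T_{t\to v}T_{s\to t}=T_{s\to v}$. Also $D^\top T_{s\to t}=D^\top$, so valid source transplants pair points with equal response probabilities. If these probabilities are distinct on a spanning support, they determine the source transplants. By (6), displacements spanning $r$ dimensions then determine $\operatorname{range}(B)$.

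*Proof of Lemma 2.2.* Set $A_\star^\top=A_1^\top T^{-1}$. The map $T$ sends $\operatorname{range}(B)$ onto itself, so $A_\star^\top B$ is invertible. By (6), $T_{s\to\star}=TT_{s\to1}$. This gives the support condition, the risk formula and the norm bounds. □

### A.2 The law of a transplanted point

Solving (2) gives

$$T(a,\tau)=\frac{O^\top a}{c}+\frac{\tau-(O^\top a)_0/c}{\nu_0}\,\nu .$$

The two summands are orthogonal. Put $\xi=|a|/c<1$ and $(b,1)=T(a,1)$. Cauchy–Schwarz gives

$$
\|T^{-1}\|\le\sqrt{c^2+1},\qquad \|T\|\le\frac{1+c^{-2}}{\nu_0},\qquad |b|\le\frac{1+\xi}{\nu_0}. \tag{7}
$$

We prove a weighted form of Theorem 3.1. Let $\zeta$ be one coordinate of a uniform point on $S^{r-1}$. For $b\in\mathbb R^r$, set

$$u=\langle b\rangle^{-1},\qquad \gamma=\sqrt{1-\xi^2u^2},\qquad W=\gamma+\xi\sqrt{1-u^2}\,\zeta .$$

**Lemma A.1** (Weighted erasure)**.** *For continuous $\psi\ge0$, the law of $b$, weighted by $\psi(\nu_0)$, has density*

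$$f(b)\;\mathbb E_\zeta\Big[\frac W\gamma\,\psi(uW)\Big].$$

*Proof.* Remove the conditioning on $\nu_0>0$. We may write $O^\top a/c=\xi\mu$, where $(\mu,\nu)$ is a uniform orthonormal pair. Consider the ray $x(s)=\xi\mu+s\nu$, $s>0$. It reaches a height $x_0=\tau>\xi$ precisely when $\nu_0>0$. At height one it passes through $T(a,1)$.

Let $Q$ be continuous with compact support in $\{x_0>\xi\}$, and put

$$\mathcal I=\mathbb E\int_0^\infty\psi(\nu_0)\,\nu_0\,Q(x(s))\,ds .$$

Changing variables to height gives

$$\mathcal I=\int_\xi^\infty\mathbb E\big[\mathbf 1\{\nu_0>0\}\,\psi(\nu_0)\,Q(x^\tau)\big]\,d\tau, \tag{8}$$

where $x^\tau$ is the point of the ray at height $\tau$.

For a second expression, fix $s$ and define

$$p=\sqrt{\xi^2+s^2},\qquad \omega=\frac{\xi\mu+s\nu}{p},\qquad e=\frac{\xi\nu-s\mu}{p}.$$

The pair $(\omega,e)$ is again uniform and orthonormal. We have $x(s)=p\omega$, $\nu=(s\omega+\xi e)/p$ and $ds=(p/s)\,dp$. Polar coordinates give

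$$\mathcal I=\int Q(x)\;\mathbb E_e\Big[\psi(\nu_0)\,\nu_0\,\frac ps\Big]\frac{dx}{|S^r|\,p^r}, \tag{9}$$

where $p=|x|$ and $e$ is a uniform unit vector perpendicular to $x$.

Take $Q(b,\tau)=Q_1(b)Q_2(\tau)$ and let $Q_2$ concentrate at one. The functions of $\tau$ multiplying $Q_2$ in (8) and (9) are continuous, so they agree at $\tau=1$. At this height $p=1/u$, $s/p=\gamma$ and $\omega_0=u$. The coordinate $e_0$ has the law of $\sqrt{1-u^2}\,\zeta$, so $\nu_0=uW$. Restoring the conditioning multiplies the density by two. □

*Proof of Theorem 3.1.* Take $\psi=1$ and use $\mathbb EW=\gamma$. Validity follows from Lemma 2.2. Independence holds because the conditional law of $b$ is the same at every source point. □

Taking $a=0$ shows that, under $f$, the variable $u$ has the law of $\nu_0$. Its density is $\alpha_r(1-u^2)^{(r-2)/2}$ on $(0,1)$. Wallis' identity $\alpha_r\alpha_{r+1}=2r/\pi$ and $\alpha_r\le\alpha_{r+1}$ give $\alpha_r\le\sqrt r$. Hence

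$$\Pr(u\le t)\le t\sqrt r. \tag{10}$$

For $r=1$, this follows instead from $(2/\pi)\arcsin t\le t$.

### A.3 Truncation

A *profile* is a function $w=g^4$ on $[0,\infty)$, where $g\ge0$ is smooth, equals one on some $[0,s_0]$ with $s_0>0$, and vanishes on $[1,\infty)$. Define

$$J(w)=\int_{\{w>0\}}\frac{s^2w''(s)^2}{4w(s)}\,ds .$$

In this subsection, constants hidden by $\lesssim$ depend only on $w$.

**The adversary.** Under the hypotheses of Theorem 4.1, set

$$c=C/\kappa-1,\qquad \xi_*=R/c\le\tfrac12,\qquad \varepsilon_*=\xi_*^2/r,\qquad L'=\frac{L}{1+\xi_*}\ge4\sqrt r .$$

Reweight the distribution in (2) by $w(1/(L'\nu_0))/n_w$, where $n_w$ is the normalizing constant. Every draw has $\nu_0>1/L'$. Since $c^{-2}\le\xi_*$, (7) gives $\|T\|,\|T^{-1}\|\le C/\kappa$ and $|b|\le\rho$ on the source support. By Lemma 2.2, every draw gives a tuple in $\Theta_C$. Averaging over the draw yields

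$$V_C\ge H(Y\mid b,Z)=H(Y\mid Z)-I(Y;b\mid Z). \tag{11}$$

**Dependence on the source point.** Put $s=\langle b\rangle/L'$ and $\varepsilon=\xi^2/r$. By Lemma A.1, the density of $b$ given $a$ is $f\Psi_\xi/n_w$, where

$$\Psi_\xi=\gamma^{-1}\,\mathbb E\,k(W),\qquad k(v)=v\,w(s/v).$$

Since $W\in[1/3,3/2]$, we have $\Psi_\xi=w(s)$ unless $s$ lies in $E=[s_0/3,3/2]$. By (10), this event has Cauchy probability $\lesssim\sqrt r/L'$. On it,

$$1-\gamma\le\xi^2u^2\lesssim\xi^2/L'^2\lesssim\varepsilon .$$

Taylor's formula about $\gamma$ gives

$$
\Psi_\xi=w(s/\gamma)+\frac1\gamma\,\mathbb E\Big[(W-\gamma)^2\int_0^1(1-\tau)\,k''\big(\gamma+\tau(W-\gamma)\big)\,d\tau\Big], \tag{12}
$$

where $k''(v)=s^2v^{-3}w''(s/v)$. The moments satisfy

$$\mathbb E(W-\gamma)^2=\varepsilon(1-u^2),\qquad \mathbb E(W-\gamma)^4\le3\varepsilon^2 .$$

Also $|w'|+|w''|\lesssim g^2$, and $g(s/v)^2\lesssim g(s)^2+(v-1)^2$ in the relevant range. Substituting these bounds in (12) gives

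$$|\Psi_\xi-w(s)|\lesssim\varepsilon\sqrt{w(s)}+\varepsilon^2 .$$

If $\sqrt w>\varepsilon$, divide by $\sqrt w$. Otherwise use $|\sqrt{\Psi_\xi}-\sqrt w|\le|\Psi_\xi-w|^{1/2}$. In both cases,

$$\big|\sqrt{\Psi_\xi}-\sqrt{w(s)}\big|\lesssim\varepsilon_*\,\mathbf 1\{s\in E\}. \tag{13}$$

**Information.** For class densities $p_0,p_1$ and class probability $q\in(0,1)$, put $p=qp_1+(1-q)p_0$. Mutual information is the integral of

$$j=qp_1\log(p_1/p)+(1-q)p_0\log(p_0/p).$$

We use two pointwise bounds:

$$j\le(\sqrt{p_1}-\sqrt{p_0})^2,\qquad j\le\frac{(p_1-p_0)^2}{8\min(p_0,p_1)}. \tag{14}$$

For the first, $\log x\le x-1$ gives $j\le q(1-q)(p_1-p_0)^2/p$, and Cauchy–Schwarz gives $(\sqrt{p_1}+\sqrt{p_0})^2\le p/(q(1-q))$. For the second, $j$ is a Jensen gap of $x\log x$, whose second derivative is $1/x$.

Let $\Psi^-$ and $\Psi^+$ be the minimum and maximum of $\Psi_\xi$ over $0\le\xi\le\xi_*$. Given $Z$, both class densities lie between $f\Psi^-/n_w$ and $f\Psi^+/n_w$. Therefore

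$$
I(Y;b\mid Z)\le\frac1{n_w}\int f\,\min\Big\{\big(\sqrt{\Psi^+}-\sqrt{\Psi^-}\big)^2,\ \frac{(\Psi^+-\Psi^-)^2}{8\Psi^-}\Big\}\,db, \tag{15}
$$

with the second entry omitted where $\Psi^-=0$.

*Proof of Theorem 4.1.* Fix one profile with $s_0=1/2$. By (10), $n_w\ge1-2\sqrt r/L'\ge1/2$. Equations (13) and (15) give $I(Y;b\mid Z)\lesssim\varepsilon_*^2\sqrt r/L'$. Since $c\ge2C/(3\kappa)$ and $L'\ge2L/3$, (11) gives (3). If the sources determine the basis, $h_0$ has risk $H(Y\mid Z)$ at every valid tuple. □

**The leading term.** Now fix $r$, $R$ and any profile, take $\kappa=1$, and let $L\to\infty$. Then $n_w\to1$ and $L'/L\to1$.

At a fixed $s\in E$ with $w(s)>0$, (12) gives, uniformly in $\xi\le\xi_*$,

$$\Psi_\xi=w(s)+\tfrac12\varepsilon s^2w''(s)+o(\varepsilon_*).$$

If $w(s)=0$, then $g(s)=g'(s)=0$. Thus $g(s/v)^2\lesssim(v-1)^4$, and (12) gives $\Psi^+=o(\varepsilon_*^2)$.

The density of $s$ under $f$ is $(1+o(1))\alpha_r/(L's^2)$, uniformly on $E$. By (13), the minimum in (15) is $\lesssim\varepsilon_*^2$. The reverse Fatou lemma therefore gives

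$$\Gamma(C,\rho)\le\big(J(w)+o(1)\big)\frac{\alpha_r}{8r^2}\frac{R^4}{C^4L}. \tag{16}$$

This holds for the supremum $\Gamma$ because the right side of (15) does not depend on the problem.

### A.4 The optimal profile

**Lemma A.2** (The constant)**.** *We have $4.6\le\Lambda\le4.8$, and the infimum of $J$ over profiles is at most $\Lambda$.*

*Proof.* The identity

$$\sum_{i=1}^{n-1}(6i-\beta)\big(6(n-i)-\beta\big)=n(n-1)\big(6n+6-6\beta+\beta^2/n\big)$$

and induction in (4) give

$$(6n-1.2)\,4.8^{-n}\le\phi_n\le(6n-1.4)\,4.6^{-n}.$$

This bounds $\Lambda$. The coefficients are positive, so $\Lambda$ is a singular point by Pringsheim's theorem. If $\Phi$ stayed bounded there, the differential equation would continue it analytically. Hence $\Phi(s)\to\infty$ as $s\uparrow\Lambda$.

The function $v=s\Phi'\ge\Phi$ is increasing and solves $s^2v''=2\Phi v$. Reduction of order gives a second solution,

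$$w(s)=v(s)\int_s^\Lambda v(t)^{-2}\,dt .$$

It is positive and convex, and $w(s)\le(\Lambda-s)/v(s)$. Thus $w'\le0$, and both $w$ and $w'$ tend to zero at $\Lambda$. Extend $w$ by zero; its derivative is then locally absolutely continuous on $(0,\infty)$. Since $v=s+O(s^2)$ near zero,

$$w=1+O(s\log(1/s)),\qquad w''=O(1/s),\qquad w'=O(\log(1/s)).$$

The two differential equations imply

$$\frac{s^2w''^2}{4w}=\frac{w\Phi^2}{s^2}=(w'\Phi-w\Phi')' .$$

The expression $w'\Phi-w\Phi'$ is nonpositive and tends to $-1$ at zero. Hence $J(w)\le1$.

Three modifications produce a profile.

1. Replace $w$ by $1+\chi(s/\delta)(w-1)$, where $\chi$ increases smoothly from zero to one on $[1,2]$. The estimates near zero show that $J$ increases by $O(\delta\log^2(1/\delta))$.
2. Average $w(\beta s)$ over a smooth density of $\beta$ compactly supported in $(\Lambda,\Lambda+\delta)$. The result is smooth, equals one near zero, and vanishes near and beyond one. The functional $J$ is convex and $J(w(\beta\,\cdot))=\beta J(w)$, so its value is at most $\Lambda+o(1)$ as $\delta\to0$.
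3. Mix in, with weight $\delta$, a fixed profile that is positive on $[0,1)$. The mixture has a smooth fourth root, and convexity keeps its value at most $\Lambda+o(1)$. □

Lemma A.2 and (16) prove the upper bound in Theorem 4.2.

## B A MATCHING EXAMPLE

Throughout this section $r$ and $R$ are fixed, $L=\min(C,\rho)\to\infty$, and $\varepsilon=R^2/(rC^2)$. In particular, $\varepsilon L\to0$.

### B.1 A convex logit

For an affine map $a\mapsto Ma+t$, write $v_i=RMe_i$. Call the map *admissible* if

$$|t|\le L,\qquad |v_i|\le2RL,\qquad MM^\top\succeq C^{-2}(I_r+tt^\top). \tag{17}$$

Let $\operatorname{avg}$ denote the average over the $2r$ choices of $i$ and sign. Define

$$
G(\varphi)=\tfrac14\big[\operatorname{avg}\varphi(t\pm v_i)-\varphi(t)\big]-\tfrac1{16}\big[\operatorname{avg}\varphi(t\pm v_i)^2+\varphi(t)^2\big].
$$

**Lemma B.1** (Uniform gain)**.** *Fix $0<\lambda<\Lambda$ and $0<\beta<1$. For all sufficiently large $L$, there is a Lipschitz function $\varphi$ such that every admissible map satisfies*

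$$G(\varphi)\ge\beta^2\lambda\,\frac{\alpha_r\varepsilon^2}{8L}.$$

*Proof.* Implied constants may depend on $r$, $R$ and $\lambda$. Define

$$\mathcal LF(b)=\operatorname{tr}\big[(I_r+bb^\top)\nabla^2F(b)\big].$$

On radial functions of $p=|b|$, this equals $(1+p^2)F''+(r-1)F'/p$.

*Step 1: a solution of $\mathcal LF_0=1$.* Define the radial function $F_0$ by

$$F_0(0)=0,\qquad F_0'(\tan\vartheta)=\frac{\int_0^\vartheta\sin^{r-1}\tau\,d\tau}{\sin^{r-1}\vartheta}.$$

Differentiation gives $\mathcal LF_0=1$. Inserting $\cos\tau/\cos\vartheta\ge1$ in the integral gives $F_0'(p)\le p/r$. Consequently $(1+p^2)F_0''\ge1/r$, and

$$\nabla^2F_0(b)\succeq\frac{I_r}{r\langle b\rangle^2},\qquad 0\le F_0'\le F_0'(\infty)=\frac1{\alpha_r}.$$

The function $F_0'$ is odd and analytic near zero, and analytic in $1/p$ near infinity. Thus $F_0$ is smooth on $\mathbb R^r$, with fourth derivatives $O(\langle b\rangle^{-3})$.

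*Step 2: the logit.* Fix $\lambda'\in(\lambda,\Lambda)$. Let $\Phi_2(s)=\Phi(s)-s$ on $[0,\lambda']$, continued by its tangent line. Set

$$F(b)=\frac{\lambda\alpha_r}{L}F_0(b)+\Phi_2\Big(\frac{\lambda|b|}L\Big),\qquad \varphi=\beta\varepsilon F .$$

The function $F$ is nonnegative, convex and $O(1/L)$-Lipschitz. For $|t|\le L$ and $s=\lambda|t|/L$, we have $F(t)\le\Phi(s)\lesssim1$. Therefore

$$\mathcal LF(t)\ge\frac{\lambda\alpha_r}L+s^2\Phi''(s)\ge\frac{\lambda\alpha_r}L+F(t)^2. \tag{18}$$

On the ball of radius $L\lambda'/\lambda$, the Hessian of the second summand of $F$ is $L^{-2}$ times a fixed continuous function of $b/L$. It is at least $\lambda^2L^{-2}I_r$. With $N=L^{-1}+\langle t\rangle^2L^{-2}$, it follows that

$$N\lesssim\mathcal LF(t)\lesssim N,\qquad v^\top\nabla^2F(t)\,v\gtrsim N|v|^2/\langle t\rangle^2\quad(v\in\mathbb R^r). \tag{19}$$

*Step 3: the linear term.* Put $S=\operatorname{avg}F(t\pm v_i)-F(t)$. By (17),

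$$\frac1r\sum_iv_i^\top\nabla^2F(t)\,v_i\ge\varepsilon\,\mathcal LF(t).$$

Shrink the $v_i$ by a common factor until equality holds, and call the results $\tilde v_i$. By convexity, shrinking cannot increase $S$. By (19), $|\tilde v_i|\lesssim\sqrt\varepsilon\,\langle t\rangle$.

Expand the symmetric differences at $\tilde v_i$ to second order. The remainder from the first summand of $F$ is $O(\varepsilon^2\langle t\rangle/L)$, by the fourth-derivative bound. This is $o(\varepsilon N)$ because $\varepsilon L\to0$. The remainder from the second is $o(\varepsilon\langle t\rangle^2/L^2)$, by uniform continuity of its rescaled Hessian. Uniformly over admissible maps,

$$2S\ge(1-o(1))\,\varepsilon\,\mathcal LF(t). \tag{20}$$

*Step 4: the quadratic term.* Since $|v_i|\le2RL$, shrinking by a fixed factor places all the points $t\pm v_i$ in the ball of radius $L\lambda'/\lambda$. Strong convexity there gives $S\gtrsim\operatorname{avg}|v_i|^2/L^2$. The Lipschitz bound now yields

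$$
\operatorname{avg}F(t\pm v_i)^2=F(t)^2+2F(t)S+\operatorname{avg}\big(F(t\pm v_i)-F(t)\big)^2\le F(t)^2+O(S).
$$

Combining this with (20), for all sufficiently large $L$,

$$
8G(\varphi)\ge\beta\varepsilon\big[(2-O(\varepsilon))S-\beta\varepsilon F(t)^2\big]\ge\beta^2\varepsilon^2\big[\mathcal LF(t)-F(t)^2\big].
$$

Equation (18) completes the proof. □

### B.2 At least three latent states

Let $r\ge2$ and $d=r+1$. Take one source supported on $a\in\{0,\pm Re_1,\dots,\pm Re_r\}$, with $\mathcal X=\{(b,1):|b|\le\rho\}$. Every basis spans the $a$-coordinates, so the source determines the basis.

Choose linearly independent vectors $n_1,\dots,n_r$ such that all coordinates of $n_1$ are at least $2$ and all coordinates of $n_2$ are at most $-2$. For $\tau>0$, use the abduction log odds $\tau(n_j^\top a-1)$. Use constant deduction logits, equal to $\tau$ in the first $r$ states and $-\tau$ in the last. The basis conditions hold, and $A_\star=A_1$ gives a valid tuple.

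Write $q(a)$ for the response probability. As $\tau\to\infty$, it tends to zero at the origin and to one at the outer points. Fix a large $\tau$, so that $\beta_0=\min_a|2q(a)-1|$ is as close to one as desired.

Let $P^\circ$ give mass $1/2$ to the origin and $1/(4r)$ to each outer point. Choose the input probabilities

$$P^1(a)=n_0\,\frac{P^\circ(a)}{|2q(a)-1|}, \tag{21}$$

where the normalizer satisfies $n_0\in[\beta_0,1]$. Then $P^1(y_1)=1/2$, so $H(Y\mid Z)=\log2$.

Every source-to-target transplant in $\Theta_C$ acts as $a\mapsto Ma+t$. The first $r$ rows of its inverse are $M^{-1}[I_r,-t]$. Their norm is at most $C$, which gives the matrix inequality in (17). The other two inequalities follow from $\|T\|\le C$ when $L=C$, and from the input-space constraint when $L=\rho$.

For $y\in\{0,1\}$, the cross-entropy of a logit $v$ is at most

$$\log2-(y-\tfrac12)v+v^2/8 .$$

Using (21) and $|2q-1|\ge\beta_0$, the classifier $h=\operatorname{sigmoid}(\beta_0\varphi)$ therefore satisfies

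$$\mathrm{Risk}(h;\theta)\le\log2-\beta_0n_0\,G(\varphi)\le\log2-\beta_0^2\beta^2\lambda\,\frac{\alpha_r\varepsilon^2}{8L} \tag{22}$$

for every $\theta\in\Theta_C$. Choosing $\beta_0,\beta$ near one and $\lambda$ near $\Lambda$ proves the remaining claims of Theorem 4.2 for $r\ge2$.

The Lipschitz constant of $h$ tends to zero, and its values at reachable points tend to $1/2$. After clipping elsewhere, it meets any fixed Lipschitz and range restrictions of the kind imposed in the source paper, for all large $L$.

### B.3 Two latent states

Let $r=1$, $d=3$ and $\mathcal X=\{(b,z,1):|b|\le\rho\}$. Source 1 has the four points

$$(a,z)=(0,\delta),\quad(R,\delta),\quad(0,-\delta),\quad(-R,-\delta).$$

Use the abduction log odds $\tau(a-l(z))$, where $l$ is affine with $l(\delta)=R/2$ and $l(-\delta)=-R/3$. Use constant deduction logits $(\tau,-\tau)$. The four response probabilities are distinct and do not depend on $\delta$. As $\tau\to\infty$ they tend to $0,1,1,0$, respectively.

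Choose input probabilities as in (21), with $P^\circ$ uniform. Then $H(Y\mid Z)=\log2$. Let source 2 be the image of source 1 under $a\mapsto-a$. We have $\kappa=1$, and the sources determine the basis by Section A.1.

Every transplant $T_{1\to\star}$ in $\Theta_C$ therefore acts as $a\mapsto Ma+m'z+t$, with $|m'|\le C$. Its restriction to the invariant subspace $z=0$ obeys the same singular-value bounds. The input-space constraint gives $|t|\le\rho$ and $R|M|\le2\rho$. Hence $(M,t)$ is admissible.

Use the logit $\beta_0\operatorname{sign}(z)\varphi(a)$. If the term $m'z$ is omitted, the calculation in (22) applies unchanged. Restoring it changes the risk by at most $C\delta\operatorname{Lip}(\varphi)$. For each $C$ and $\rho$, let $\delta\to0$. This completes the proof of Theorem 4.2. □

## C AN UNDETERMINED BASIS

Inequality (3) holds whether or not the sources determine the basis. When a basis direction is unspecified, the adversary can also hide coordinates outside the reference basis. We do not claim that the following rate is sharp.

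**Proposition C.1** (One free direction)**.** *Suppose $\mathcal X$ contains every vector with last coordinate one. Suppose also that the ranges of the reference matrices $T_{1\to s}-I_d$, $s\le K$, span fewer than $r$ dimensions. Then, for this fixed problem,*

$$V_C\ge H(Y\mid D^\top X)-O(C^{-2}).$$

*Proof.* Let $\mathcal N$ consist of the vectors in $\ker D^\top$ with last coordinate zero. Choose a hyperplane $\mathcal W$ of $\operatorname{range}(B)$ containing the source displacements. For almost every $v\in\mathcal N$, the map $A_1^\top$ is invertible on $\mathcal W+\mathbb Rv$. Each $T_{s\to1}$ maps this subspace onto itself, so $A_s^\top=A_1^\top T_{s\to1}$ is invertible on it too.

By (6), using this subspace as the basis leaves the source transplants unchanged. Lemma 2.2 then places translation by $v$ in $\Theta_C$ whenever $1+|v|\le C/\kappa$.

Draw $v$ from a density $g^2$ on $\mathcal N$, obtained by dilating a fixed smooth, compactly supported $g$ to this radius. Then $\int|\nabla g|^2=O(C^{-2})$. Two source points $x,x'$ with equal deduction logits differ by an element of $\mathcal N$. The square roots of their translated densities have squared $L^2$ distance at most $|x-x'|^2\int|\nabla g|^2$. This squared distance is jointly convex in the densities, so (14) gives $I(Y;X+v\mid D^\top X)=O(C^{-2})$. Conclude as in (11). □

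## D RELATED WORK

**Transplants and partial transportability.** Jalaldoust et al. (2024) introduced CRO. Representation transplants appear in Jalaldoust & Bareinboim (2026) and, in the form used here, in Anonymous (2026). The closest earlier result is Proposition B.2 of the latter, which treats finite groups. Theorems 4.1 and 4.2 treat the full set of bounded valid transplants.

**Invariance and minimax risk.** The Hunt–Stein theorem gives conditions under which invariant procedures are minimax (Lehmann & Romano, 2005, Chapter 8). The qualitative fact that large random translations hide a bounded feature belongs to that tradition, as does the method of Proposition C.1. Levit (1980) and Bickel (1981) found the correction $\pi^2/C^2$ for a normal mean restricted to $[-C,C]$. We follow their strategy of matching a smooth least favorable prior with a perturbation of the invariant rule. In our problem translations interact with contractions. This produces a Cauchy prior, the fifth power and the nonlinear equation in (4).

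**Cauchy identities.** Convex combinations of independent standard Cauchy vectors are standard Cauchy. Assigning such vectors to the vertices of a simplex therefore already gives a random affine map that erases its interior, although its inverse is not uniformly bounded. Pitman & Williams (1967) and Pillai & Meng (2016) give further Cauchy-preserving transformations. The flux argument for Theorem 3.1 is the classical one associated with Newton's shell theorem and Gauss's law. The features needed here are the bounded inverse and the weighted identity in Lemma A.1.

**Robust prediction and concept erasure.** Anchor regression interpolates between least squares and invariant prediction under bounded additive shifts (Rothenhäusler et al., 2021). Kostin et al. (2024) study partially identified robust risk in linear models, and Kostin et al. (2026) study the finite-sample usefulness of causal invariance. Belrose et al. (2023) and Aimoldin et al. (2026) study linear maps chosen to remove information from a representation. In our setting the map is invertible and chosen by the adversary, and the bound holds against all classifiers.
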